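# A Randomized Polynomial Algorithm for Submodular Function Minimization by Midpoint Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a real valued submodular function $f$ on $n$ elements can be minimized exactly, with high probability, in time polynomial in $n$ when the only access to $f$ is the test $2f(X)\le f(Y)+f(Z)$. Thus three function values per comparison suffice, and no long sum or large multiple of function values is needed. The algorithm also works if ordinary comparisons are exact and the midpoint is known only to lie a fixed fraction away from both endpoints. As consequences, we obtain randomized polynomial algorithms for submodular functions seen through an unknown increasing map of bounded distortion, and, from ordinary comparisons alone, for integer valued submodular functions whose marginal values are bounded by a constant.

## 1 Introduction

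A real valued function $f$ on the subsets of an $n$-element set $V$ is *submodular* if

$$f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y),\qquad \forall X,Y\subseteq V.$$

Grötschel, Lovász, and Schrijver [8, 9] showed how to minimize such a function in strongly polynomial time by the ellipsoid method. Combinatorial algorithms followed in [13, 21], and faster cutting plane algorithms are given in [6, 16, 18].

Schrijver [21] asked whether additions, subtractions, and comparisons are enough for this task. Iwata [11] answered with a *fully combinatorial* algorithm, which was accelerated in [12] and by Iwata and Orlin [15]. A recent preprint [24] reports the bound $O(n^5\mathrm{EO}+n^6)$, where EO is the cost of one evaluation. The algorithms of [11, 12, 15] simulate multiplication by repeated addition. The strongly polynomial one in [15], for example, keeps a convex combination of extreme bases with denominator $16n^4$. The quantities it compares are sums of many function values with large integer coefficients, whereas the definition of submodularity has just two terms on each side.

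This paper shows that such sums are unnecessary. A *midpoint comparison* asks, for three subsets $X,Y,Z$, whether

$$f(X)-f(Y)\le f(Z)-f(X).$$

The case $Y=X$ is the ordinary comparison $f(X)\le f(Z)$. We give a randomized algorithm that uses only midpoint comparisons, runs in time polynomial in $n$ and $\log(1/\beta)$, and finds a representation of all the minimizers with probability at least $1-\beta$ (Theorem 5.1). The function values may be arbitrary real numbers. To our knowledge, this is the first polynomial algorithm for general submodular functions whose comparisons have a bounded number of terms and bounded coefficients.

Midpoint comparisons do not determine the usual certificate of optimality. Let $V=\{1,2\}$, $f(\emptyset)=f(V)=0$, $f(\{1\})=1$, and $f(\{2\})=q$. The certificate combines the two extreme bases in the ratio $q:1$, but every $q>2$ gives the same answers to all midpoint comparisons. The algorithm must therefore succeed without learning the function.

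In fact it needs less than exact midpoints. Fix $\rho\in[1/2,1)$. A *$\rho$-oracle* answers ordinary comparisons exactly. In addition, given $X,Y,Z$ with $f(Y)\le f(X)\le f(Z)$ and $f(Y)<f(Z)$, it names a set $W\in\{Y,Z\}$ such that

$$|f(X)-f(W)|\le\rho\,(f(Z)-f(Y)). \tag{1.1}$$

The answer is an arbitrary but fixed function of the triple. Midpoint comparisons give a $1/2$-oracle, and our bounds are polynomial for every fixed $\rho$. Two consequences follow. First, one can minimize $\phi\circ f$ for an unknown increasing map $\phi$ with a bounded quasisymmetry constant. Second, ordinary comparisons suffice if $f$ is integer valued and its marginal values are bounded by a constant.

The closest earlier results use ordinary comparisons for special classes. Cohen-Addad et al. [3] optimize linear functions over set systems with polynomially many comparisons, using inference techniques related to [17]. Fox and Woodruff [7] find a nontrivial minimizer of a symmetric submodular function with $O(n^3)$ comparisons, using an ordering of Iwata and Konno [14].

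Our method writes $f$ approximately as a known function plus a combination of known functions with unknown coefficients $\alpha_i$. It then runs a perceptron iteration whose iterate is a vector of polynomials in auxiliary variables $\xi_i$. Where it would have to multiply by $\alpha_i$, it differentiates in $\xi_i$. The two operations agree up to sign on $e^{-\alpha_i\xi_i}$, and integration by parts controls a quadratic potential. The analysis borrows the perceptron argument of Novikoff [20], an identity of Stein's type [10], and the truncation of polynomial expansions by weighted degree, as in the study of parametric equations [2]. The passage from approximate to exact minimization follows the approach of [4, 13, 15].

The algorithm is Monte Carlo, and the degree of its running time is large. It does not improve the running time bounds for value oracles. We also do not settle whether ordinary comparisons alone give a polynomial algorithm for every submodular function.

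Section 2 collects facts on base polyhedra. Section 3 develops the search procedure for unknown coefficients. Section 4 uses it for approximate minimization on ring families, and Section 5 obtains the exact algorithm. Section 6 derives the two consequences.

## 2 Base polyhedra

For $x\in\mathbf R^V$ and $X\subseteq V$, write $x(X)=\sum_{v\in X}x(v)$. Let $\mathcal H$ be the space of all set functions $h$ with $h(\emptyset)=h(V)=0$, submodular or not.

For a linear ordering $L=(v_1,\dots,v_n)$, put $L(v_j)=\{v_1,\dots,v_j\}$. Given $h\in\mathcal H$, define

$$y_L^h(v)=h(L(v))-h(L(v)\setminus\{v\}).$$

If $h$ is submodular, then $y^h_L$ is an extreme point of the base polyhedron of $h$ by the theorem of Edmonds [5]. In particular,

$$y_L^h(X)\le h(X),\qquad\forall X\subseteq V. \tag{2.1}$$

For every $h\in\mathcal H$ and $x\in\mathbf R^V$, summation by parts gives

$$\langle x,y_L^h\rangle=\sum_{j=1}^{n-1}\bigl(x(v_j)-x(v_{j+1})\bigr)\,h(L(v_j)). \tag{2.2}$$

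Taking $x$ to be the characteristic vector of $X$, we obtain

$$|y_L^h(X)|\le\sum_{j=1}^{n-1}|h(L(v_j))|. \tag{2.3}$$

We say that $L$ *sorts* $x$ if $x(v_1)\ge\dots\ge x(v_n)$, with ties broken by a fixed numbering of $V$. For this $L$, the quantity (2.2) is the Lovász extension $\widehat h(x)$ of [19]. It is continuous and piecewise linear in $x$, and linear in $h$. By (2.2), $h\ge0$ implies $\widehat h\ge0$.

## 3 A search procedure for unknown coefficients

Weber [23] proved that the core of any game lies in the convex hull of its marginal vectors. For a nonnegative $h\in\mathcal H$, this says that the origin is a convex combination of vectors $y_L^h$. Hence a short list of orderings contains, for every $X$, one with $y_L^h(X)\ge0$. This section finds such an ordering approximately when neither $X$ nor $h$ is known. Submodularity is not used.

Fix constants $C\ge1$ and $\theta\in(0,1)$, on which the $O$-notation may depend. Let $d$ be an integer with $2\le n\le2^d$. Let $I$ be an index set in which each $i$ has a *rank* $r_i\in\{1,\dots,d\}$ and at most $d2^r$ indices have rank $r$. We can evaluate functions $a,b_i\in\mathcal H$ that satisfy

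$$b_i\ge0,\qquad \sum_{i\in I}b_i\le a\le n. \tag{3.1}$$

The unknown function is $h=a+\sum_i\alpha_ib_i$. We call $\alpha\in\mathbf R^I$ *admissible* if

$$0\le\alpha_i\le C\theta^{r_i}\quad(i\in I),\qquad \sum_{i:\,r_i=r}\alpha_i\le Cdr^2\quad(r\ge1). \tag{3.2}$$

We use the Laguerre polynomials $p_m(t)=\sum_{j=0}^m\binom mj(-t)^j/j!$. They are orthonormal for the density $e^{-t}$ on $[0,\infty)$; see [22, §5.1]. Their explicit form gives

$$p_m'=-\sum_{j<m}p_j,\qquad \int_0^\infty p_m(t)e^{-(1+c)t}\,dt=\frac{c^m}{(1+c)^{m+1}}\quad(c\ge0). \tag{3.3}$$

Let $\xi=(\xi_i)_{i\in I}$ consist of independent exponential random variables of mean one. Write $\partial_i$ for $\partial/\partial\xi_i$, and $\|q\|_2=(\mathrm E\,q(\xi)^2)^{1/2}$ for a function $q$. The products $P_k(\xi)=\prod_ip_{k_i}(\xi_i)$, for $k\in\mathbf Z_+^I$, are orthonormal. For an integer $N$, put

$$K=\Bigl\{k\in\mathbf Z_+^I\Bigm| r\cdot k\le N\Bigr\},\qquad r\cdot k=\sum_ir_ik_i.$$

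Since $\sum_i4^{-r_i}\le d$, we have

$$|K|\le\sum_{k\in\mathbf Z_+^I}4^{N-r\cdot k}=4^N\prod_i(1-4^{-r_i})^{-1}\le4^Ne^{2d}. \tag{3.4}$$

The procedure stores a vector $x_k\in\mathbf R^V$ for each $k\in K$. These are the coefficients of the polynomial map $\mathbf x(\xi)=\sum_{k\in K}P_k(\xi)x_k$. The parameters $N$ and $T$ are fixed below.

**Procedure Search**

**Step 0:** Put $x_k:=0$ for every $k\in K$.

**Step 1:** Perform (1-1) and (1-2) $T$ times.

- **(1-1)** Draw a fresh $\xi$, and let $L$ sort $\mathbf x(\xi)$.
- **(1-2)** For each $k\in K$, put $x_k:=x_k-g_k$, where
$$g_k=P_k(\xi)\,y_L^a-\sum_{i\in I}\partial_iP_k(\xi)\,y_L^{b_i}.$$

**Step 2:** Output the $T$ orderings.

We first show that the potential $\Phi=\sum_{k\in K}\|x_k\|^2$ grows slowly, where $\|\cdot\|$ is the Euclidean norm.

LEMMA 3.1. *At the end of* Search, *we have $\mathrm E\,\Phi\le T|K|n^3(N+1)^2$.*

*Proof.* Condition on the vectors $x_k$ at the beginning of an iteration. Since $L$ sorts $\mathbf x(\xi)$,

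$$\sum_{k\in K}\langle x_k,g_k\rangle=\widehat a(\mathbf x(\xi))-\sum_i\langle\partial_i\mathbf x(\xi),y_L^{b_i}\rangle. \tag{3.5}$$

Fix $i$ and all coordinates of $\xi$ except $\xi_i=t$, and put $H(t)=\widehat{b_i}(\mathbf x(\xi))$. The coordinates of $\mathbf x(\xi)$ are polynomials in $t$, so $L$ changes at only finitely many values of $t$. Thus $H$ is nonnegative, continuous, and piecewise polynomial. Away from those values, $H'(t)=\langle\partial_i\mathbf x(\xi),y_L^{b_i}\rangle$. Integration by parts yields

$$\int_0^\infty H'(t)e^{-t}\,dt=\int_0^\infty H(t)e^{-t}\,dt-H(0)\le\int_0^\infty H(t)e^{-t}\,dt.$$

All integrands have polynomial growth, so we may integrate over the other coordinates. It follows that the expectation of (3.5) is at least

$$\mathrm E\Bigl[\widehat a(\mathbf x(\xi))-\sum_i\widehat{b_i}(\mathbf x(\xi))\Bigr],$$

which is nonnegative by (3.1). The expected increase of $\Phi$ is therefore at most $\sum_k\mathrm E\|g_k\|^2$.

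Each of the vectors $y_L^a$ and $y_L^{b_i}$ has norm at most $n^{3/2}$. Hence $\|g_k\|\le n^{3/2}(|P_k|+\sum_i|\partial_iP_k|)$. By (3.3), we have $\|\partial_iP_k\|_2=\sqrt{k_i}\le k_i$. Since $\sum_ik_i\le N$, we obtain $\mathrm E\|g_k\|^2\le n^3(N+1)^2$. ∎

The unknown coefficients enter only the analysis. For an admissible $\alpha$, put $z_i=\alpha_i/(1+\alpha_i)$ and $z^k=\prod_iz_i^{k_i}$, and define

$$\psi(\xi)=\prod_i(1+\alpha_i)e^{-\alpha_i\xi_i},\qquad \psi_K=\sum_{k\in K}z^kP_k,\qquad q_i=\partial_i\psi_K+\alpha_i\psi_K.$$

We have $\psi>0$, $\mathrm E\,\psi=1$, and $\partial_i\psi=-\alpha_i\psi$. The next lemma shows that $\psi_K$ approximates $\psi$ and nearly satisfies the same differential equations.

LEMMA 3.2. *There are a constant $\zeta\in(0,1)$ and a number $\Gamma=2^{O(d)}$, independent of $\alpha$ and $N$, such that every admissible $\alpha$ satisfies*

$$\|\psi\|_2^2=\sum_{k\in\mathbf Z_+^I}z^{2k}\le\Gamma,\qquad \|\psi-\psi_K\|_2^2\le\zeta^N\Gamma,\qquad \|q_i\|_2^2\le(1+C)^2(N+1)\zeta^N\Gamma.$$

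*Proof.* The numbers $\bigl(C\theta^r/(1+C\theta^r)\bigr)^{1/(2r)}$, for $r\ge1$, are less than one and converge to $\sqrt\theta$. Their supremum $\zeta$ is thus less than one, and $z_i\le\zeta^{2r_i}$. Put $u_i=\zeta^{-r_i}z_i^2$. Then $u_i\le\zeta$ and $u_i\le\zeta^{r_i}\alpha_i$, so (3.2) gives $\sum_iu_i\le Cd\sum_rr^2\zeta^r=O(d)$. For a suitable $\Gamma=2^{O(d)}$, we obtain

$$\sum_{k\in\mathbf Z_+^I}\zeta^{-r\cdot k}z^{2k}=\prod_i\frac1{1-u_i}\le\exp\Bigl(\frac{\sum_iu_i}{1-\zeta}\Bigr)\le\Gamma.$$

In particular, $\sum_kz^{2k}\le\Gamma$ and $\sum_{k\notin K}z^{2k}\le\zeta^N\Gamma$.

By (3.3), we have $\mathrm E[\psi P_k]=z^k$. Direct integration gives

$$\|\psi\|_2^2=\prod_i\frac{(1+\alpha_i)^2}{1+2\alpha_i}=\prod_i\frac1{1-z_i^2}=\sum_kz^{2k}.$$

Hence $\|\psi-\psi_K\|_2^2=\sum_{k\notin K}z^{2k}$, which proves the first two claims.

Let $\chi_i$ be the $i$th unit vector. For $k\in K$, let $m(k)$ be the least positive integer with $k+m(k)\chi_i\notin K$. By (3.3), the polynomial $q_i$ is a combination of the $P_k$ with $k\in K$. Since $\alpha_i=\sum_{m\ge1}z_i^m$, the coefficient of $P_k$ is

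$$z^k\Bigl(\alpha_i-\sum_{m=1}^{m(k)-1}z_i^m\Bigr)=(1+\alpha_i)\,z^{k+m(k)\chi_i}.$$

An index outside $K$ equals $k+m(k)\chi_i$ for at most $N+1$ choices of $k\in K$. Summing the squared coefficients proves the last claim. ∎

THEOREM 3.1. *One can choose $N=O(d)$ and $T=2^{O(d)}$, depending only on $C,\theta,d$, so that the following holds. For every admissible $\alpha$ and every $X\subseteq V$, with probability at least $2^{-O(d)}$,* Search *outputs an ordering $L$ with $y_L^h(X)>-2^{-d}$.*

*Proof.* Put $\delta=2^{-d}$ and $M=(1+C)n^2$. Let $\mathcal E$ be the event in the statement. By (2.3), we have $|y_L^h(X)|\le M$ and $|y_L^{b_i}(X)|\le n^2$.

Consider a second potential $\Psi=\sum_{k\in K}z^kx_k(X)$. One iteration increases it by

$$-\psi_K\,y_L^a(X)+\sum_i\partial_i\psi_K\,y_L^{b_i}(X)=-\psi_K\,y_L^h(X)+\sum_iq_i\,y_L^{b_i}(X),$$

where all polynomials are evaluated at the current $\xi$. Outside $\mathcal E$, we have $-y_L^h(X)\ge\delta$. In every case, $-y_L^h(X)\ge\delta-2M$. Since $\psi>0$, the increase is at least

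$$\delta\psi-2M\psi\,\mathbf 1_{\mathcal E}-M|\psi-\psi_K|-n^2\sum_i|q_i|.$$

By Lemma 3.2 and the Cauchy–Schwarz inequality, its expectation is at least

$$\delta-2M\sqrt{\Gamma\Pr[\mathcal E]}-M\bigl(1+|I|\sqrt{N+1}\bigr)\sqrt{\zeta^N\Gamma}.$$

The numbers $M$, $|I|$, $\Gamma$, and $1/\delta$ are at most $2^{O(d)}$. We can therefore choose $N=O(d)$ so that the last term is at most $\delta/4$. Then $|K|\le2^{O(d)}$ by (3.4).

On the other hand, $\Psi\le\sqrt{n\Gamma\Phi}$. At the end of the procedure, Lemma 3.1 gives

$$\mathrm E\,\Psi\le n^2(N+1)\sqrt{\Gamma|K|T}.$$

This is at most $T\delta/4$ for a suitable $T=2^{O(d)}$. Comparing the two bounds, we obtain $2M\sqrt{\Gamma\Pr[\mathcal E]}\ge\delta/2$. Thus $\Pr[\mathcal E]\ge\delta^2/(16M^2\Gamma)$. ∎

It remains to remove the real random numbers. Suppose that $a$ and $b_i$ take rational values of $O(d)$ bits. A run depends on $T|I|$ real samples. Fix all but one of them arbitrarily. Given the preceding orderings, the numbers sorted in an iteration are polynomials of degree at most $N$ in the remaining sample. Each iteration thus splits an interval of its values into at most $n^2N+1$ intervals, counting single points, on which the next ordering is constant. The entire output is constant on each of at most $(n^2N+1)^T$ intervals.

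Now round the samples down to multiples of $\omega$, one at a time. Their density is at most one, so the output changes with probability at most $\omega T|I|(n^2N+1)^T$. Taking $\omega$ to be a power of two with $\log(1/\omega)=2^{O(d)}$ makes this less than a quarter of the bound in Theorem 3.1. The rounded samples can be generated from random bits in $2^{O(d)}$ time within the same total variation error. All further arithmetic is exact and uses $2^{O(d)}$ bits. Hence Theorem 3.1 holds for an implementation with $2^{O(d)}$ bit operations and evaluations of $a$ and $b_i$.

## 4 Approximate minimization on ring families

From now on, $f$ is submodular and is given by a $\rho$-oracle. We may increase $\rho$ to make it rational. Constants may depend on $\rho$.

Let $D$ be a directed graph on $V\cup\{s,t\}$, where $s$ and $t$ are new vertices. It represents the family $\mathcal D$ of sets $Y\subseteq V$ such that no arc leaves $Y\cup\{s\}$. This is a *ring family*, that is, it is closed under union and intersection. Reachability computations decide whether it is empty and find its smallest and largest members.

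Assume that $\mathcal D$ is nonempty, and put

$$f^*=\min_{Y\in\mathcal D}f(Y),\qquad R=\max_{Y\in\mathcal D}f(Y)-f^*.$$

Given $\epsilon\in(0,1)$, we seek $Y\in\mathcal D$ with $f(Y)\le f^*+\epsilon R$. The algorithm does not know $R$. In the analysis we may assume $R>0$. Contracting the smallest member and deleting the elements outside the largest, we may also assume $\emptyset,V\in\mathcal D$. The case $n\le1$ is then trivial, so let $n\ge2$. Put

$$\eta=\frac{(1-\rho)\epsilon}{4n},$$

and let $d$ be the least integer with $\rho^d\le\eta$. Then $d=O(\log(n/\epsilon))$ and $2^{-d}\le\eta$.

The algorithm works in rounds and keeps a family $\mathcal S\subseteq\mathcal D$ that contains $\emptyset$ and $V$. This family is fixed during a round. For the analysis of a round, define

$$\bar f(Y)=\frac{f(Y)-\min_{S\in\mathcal S}f(S)}R,\qquad \operatorname{dist}(Y)=\min_{S\in\mathcal S}|\bar f(Y)-\bar f(S)|.$$

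We extend $\bar f$ from $\mathcal D$ to all subsets by a penalty, much as in [15, §5]. Let $\overline U$ be the largest member of $\mathcal D$ contained in $U$. The values of $\bar f$ on $\mathcal D$ differ by at most one, so

$$\bar f(\overline U)+|U\setminus\overline U|=\min\{\bar f(Y)+|U|-|Y|\mid Y\in\mathcal D,\ Y\subseteq U\}.$$

This function of $U$ is submodular, as one sees by taking the union and the intersection of the minimizers for two given sets. Its values at $\emptyset$ and $V$ are nonnegative. Lower both to zero, and call the resulting function $F$. Submodularity is preserved, because in the inequality for two incomparable sets these two values can occur only on the smaller side. Thus $F\in\mathcal H$ is submodular.

We next build a model of $F$ of the kind treated in Section 3. Divide $\mathcal S$ into *cells* $\mathcal S_\sigma$, indexed by binary words $\sigma$ of length at most $d$. The cell of the empty word is $\mathcal S$. A cell with $|\sigma|<d$ is split as follows.

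- If $\mathcal S_\sigma$ is empty or $f$ is constant on it, put $\mathcal S_{\sigma0}=\mathcal S_\sigma$ and $\mathcal S_{\sigma1}=\emptyset$.
- Otherwise, take members $Y$ and $Z$ of least and greatest value, and query $(X,Y,Z)$ for each $X\in\mathcal S_\sigma$. Among the sets answered with $Y$, which include $Y$ itself, let $W$ have the greatest value. Let $\mathcal S_{\sigma0}$ consist of the members of value at most $f(W)$, and let $\mathcal S_{\sigma1}$ consist of the rest.

Let $\mu_\sigma$ be the minimum of $\bar f$ on a nonempty cell $\mathcal S_\sigma$, and let $\Delta_\sigma$ be the maximum minus the minimum. Put $\Delta_\sigma=0$ for an empty cell. The construction and (1.1) give

$$\max\{\Delta_{\sigma0},\Delta_{\sigma1}\}\le\rho\Delta_\sigma,\qquad \Delta_{\sigma0}+\Delta_{\sigma1}\le\Delta_\sigma. \tag{4.1}$$

Moreover, $\mu_{\sigma0}=\mu_\sigma$. If the cell of $i=\sigma1$ is nonempty, then $\lambda_i=\mu_{\sigma1}-\mu_\sigma$ satisfies

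$$(1-\rho)\Delta_\sigma\le\lambda_i\le\Delta_\sigma. \tag{4.2}$$

Each $Y\in\mathcal D$ is assigned a proxy $\pi(Y)\in\mathcal S$. If $f(Y)$ lies strictly between two consecutive values taken on $\mathcal S$, we let the oracle choose between fixed representatives of these two values. Otherwise, ordinary comparisons identify a member of nearest value, and we choose one by a fixed rule. By (1.1),

$$|\bar f(Y)-\bar f(\pi(Y))|\le\frac{\operatorname{dist}(Y)}{1-\rho}. \tag{4.3}$$

A *profile* is a sequence of integers $0\le e_0\le\dots\le e_{d-1}\le d$. There are at most $4^d$ profiles. The *correct* profile is the one in which $e_\ell$ is the largest integer $e\le d$ with $\Delta_{0^\ell}\le\rho^e$. Here $0^\ell$ is the word of $\ell$ zeros.

Given a profile, put $c_\ell=(1-\rho)\rho^{e_\ell+1}$. For a word $i$ that ends in 1, let $\ell_i$ be its number of leading zeros, and put $r_i=|i|-\ell_i$. Let $I$ consist of those words $i$ ending in 1 for which $\mathcal S_i\neq\emptyset$ and $e_{\ell_i}<d$. At most $d2^r$ of them have rank $r$. For $U\neq\emptyset,V$, let $I(U)=\{i\in I\mid\pi(\overline U)\in\mathcal S_i\}$, and define

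$$a(U)=|U\setminus\overline U|+\sum_{i\in I(U),\ r_i=1}c_{\ell_i},\qquad b_i(U)=\begin{cases}\dfrac{c_{\ell_i}}{r_i(r_i+1)}&(i\in I(U)),\\[2mm]0&(i\notin I(U)).\end{cases}$$

Set these functions to zero at $\emptyset$ and $V$. They can be evaluated with the oracle, and their values have $O(d)$ bits.

The words in $I(U)$ are prefixes of a single word. If there are any, they have a common $\ell_i$ and distinct ranks, and one has rank one. Since $\sum_r1/(r(r+1))=1$, condition (3.1) holds for every profile.

LEMMA 4.1. *There are constants $C$ and $\theta$, depending only on $\rho$, such that for the correct profile some admissible $\alpha$ makes $h=a+\sum_i\alpha_ib_i$ satisfy*

$$|h(U)-F(U)|\le\rho^d+\frac{\operatorname{dist}(\overline U)}{1-\rho},\qquad\forall U\subseteq V.$$

*Proof.* Suppose $e_\ell<d$. Then $\rho^{e_\ell+1}<\Delta_{0^\ell}\le\rho^{e_\ell}$. The cell of $0^\ell1$ is therefore nonempty, and (4.2) gives

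$$\lambda_{0^\ell1}\ge c_\ell,\qquad \Delta_{0^\ell}\le\frac{c_\ell}{\rho(1-\rho)}. \tag{4.4}$$

For $i\in I$, define

$$\alpha_i=\begin{cases}2(\lambda_i-c_{\ell_i})/c_{\ell_i}&(r_i=1),\\ r_i(r_i+1)\lambda_i/c_{\ell_i}&(r_i\ge2).\end{cases}$$

These numbers are nonnegative by (4.4).

If $i=\sigma1$ has $\ell_i=\ell$ and $r_i=r$, then $\sigma$ extends $0^\ell$ by $r-1$ letters. By (4.1) and (4.2), we have $\lambda_i\le\rho^{r-1}\Delta_{0^\ell}$, and the sum of $\lambda_i$ over all such $i$ is at most $\Delta_{0^\ell}$. Together with (4.4), this yields

$$\alpha_i\le\frac{r_i(r_i+1)\rho^{r_i-1}}{\rho(1-\rho)},\qquad \sum_{i:\,r_i=r}\alpha_i\le\frac{d\,r(r+1)}{\rho(1-\rho)}.$$

Thus (3.2) holds with $\theta=\sqrt\rho$ and a suitable $C$.

For $U\neq\emptyset,V$, we have $h(U)=|U\setminus\overline U|+\sum_{i\in I(U)}\lambda_i$. Let $\sigma$ be the word of length $d$ whose cell contains $\pi(\overline U)$. If $I(U)$ is nonempty, the sum telescopes to $\mu_\sigma$, and $\Delta_\sigma\le\rho^d$. If $I(U)$ is empty, then either $\sigma=0^d$, or $\sigma$ begins with $0^\ell1$ and $e_\ell=d$. In both of these cases $0\le\bar f(\pi(\overline U))\le\rho^d$. Hence the sum always differs from $\bar f(\pi(\overline U))$ by at most $\rho^d$. The claim now follows from (4.3). ∎

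The algorithm tries every profile in each of $J$ rounds, where $J$ is fixed below.

**Algorithm Approx$(\mathcal D,\epsilon,\beta)$**

**Step 0:** Put $\mathcal S:=\{\emptyset,V\}$.

**Step 1:** Perform (1-1) to (1-3) $J$ times.

- **(1-1)** Construct the cells of $\mathcal S$.
- **(1-2)** For every profile, run Search with the corresponding functions $a$ and $b_i$.
- **(1-3)** Add $\overline{L(v)}$ to $\mathcal S$ for every output ordering $L$ and every $v\in V$.

**Step 2:** Return a member of $\mathcal S$ of least value.

Call a round *productive* if it adds a set $Y$ with $\operatorname{dist}(Y)>\eta$. The algorithm need not recognize these rounds.

LEMMA 4.2. *There is a number $p=2^{-O(d)}$ such that, conditionally on any history with $\min_{S\in\mathcal S}f(S)>f^*+\epsilon R$, the next round is productive with probability at least $p$.*

*Proof.* Let $X$ minimize $f$ on $\mathcal D$. Then $X\neq\emptyset,V$ and $F(X)=\bar f(X)<-\epsilon$. Consider the correct profile and the function $h$ of Lemma 4.1. Suppose an ordering $L$ has $\operatorname{dist}(\overline{L(v)})\le\eta$ for all $v$. Applying (2.3) to $h-F$ and (2.1) to $F$, we obtain

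$$y_L^h(X)\le y_L^F(X)+\frac{2n\eta}{1-\rho}\le F(X)+\frac\epsilon2<-\frac\epsilon2\le-2^{-d}.$$

By Theorem 3.1, with probability at least $2^{-O(d)}$, some output ordering violates this inequality. That ordering makes the round productive. ∎

THEOREM 4.1. *For fixed $\rho$ and a suitable $J$,* Approx *runs in time polynomial in $n$, $1/\epsilon$, and $\log(1/\beta)$. With probability at least $1-\beta$, it returns $Y\in\mathcal D$ with $f(Y)\le f^*+\epsilon R$.*

*Proof.* Choose one witnessing set from each productive round. Their values, together with $f(\emptyset)$, are more than $\eta R$ apart and lie in an interval of length $R$. There are therefore fewer than $1/\eta$ productive rounds.

Put $m=\lceil1/\eta\rceil$, and run $m$ blocks of $\lceil p^{-1}\ln(m/\beta)\rceil$ rounds. If the output fails, then the hypothesis of Lemma 4.2 holds in every round, and some block has no productive round. For a given block, this has probability at most $\beta/m$. The error bound follows.

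Each round adds at most $4^dTn$ sets, regardless of the current size of $\mathcal S$. Since $2^{O(d)}=(n/\epsilon)^{O(1)}$, the final size of $\mathcal S$ and the total running time are polynomial. ∎

## 5 An exact algorithm

We now use Approx to discover implications that every minimizer satisfies. For $u\in V\cup\{s\}$ and $v\in V\cup\{t\}$, put

$$\mathcal D_{uv}=\{Y\in\mathcal D\mid u\in Y\cup\{s\},\ v\notin Y\cup\{s\}\}.$$

This ring family is represented by adding the arcs $(s,u)$ and $(v,t)$ to $D$. Adding the arc $(u,v)$ instead removes $\mathcal D_{uv}$ from $\mathcal D$. Note that $\mathcal D_{st}=\mathcal D$. The following standard estimate shows that inverse polynomial accuracy is sufficient.

LEMMA 5.1. *Some nonempty family $\mathcal D_{uv}$ satisfies $\min_{Y\in\mathcal D_{uv}}f(Y)\ge f^*+R/(n+1)^2$.*

*Proof.* Let $Z$ maximize $f$ on $\mathcal D$. For $u\in Z\cup\{s\}$ and $v\in(V\setminus Z)\cup\{t\}$, the family $\mathcal D_{uv}$ contains $Z$. Let $X_{uv}$ minimize $f$ on it. Then $Z=\bigcup_u\bigcap_vX_{uv}$.

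The function $f-f^*$ is nonnegative and submodular on $\mathcal D$, so it is subadditive under both union and intersection. Hence $R\le\sum_{u,v}(f(X_{uv})-f^*)$, and this sum has at most $(n+1)^2$ terms. ∎

**Algorithm Exact$(\beta)$**

**Step 0:** Let $D$ have no arcs. Put $\epsilon:=1/(2(n+1)^2)$ and $\beta':=\beta/(n+1)^4$.

**Step 1:** For each nonempty $\mathcal D_{uv}$, let $Y_{uv}$ be the output of Approx$(\mathcal D_{uv},\epsilon,\beta')$.

**Step 2:** By ordinary comparisons, choose a pair $(u,v)$ that maximizes $f(Y_{uv})$. If $f(Y_{uv})=f(Y_{st})$, return $D$.

**Step 3:** Add the arc $(u,v)$ to $D$. If $\mathcal D$ is now empty, report failure. Otherwise, go to Step 1.

THEOREM 5.1. *Fix $\rho\in[1/2,1)$, and let $f:2^V\to\mathbf R$ be a submodular function given by a $\rho$-oracle. For $0<\beta<1/2$,* Exact *uses a number of oracle calls and bit operations polynomial in $n$ and $\log(1/\beta)$. With probability at least $1-\beta$, it returns a directed graph that represents exactly the minimizers of $f$. In particular, this holds when only midpoint comparisons are available.*

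*Proof.* Once an arc $(u,v)$ is added, the family $\mathcal D_{uv}$ stays empty. The arc $(s,t)$ is never added. Thus Step 1 is executed at most $(n+1)^2$ times, and there are at most $(n+1)^4$ calls to Approx. Theorem 4.1 gives the time bound, and all calls succeed with probability at least $1-\beta$.

Assume that they do. We show inductively that $\mathcal D$ contains every minimizer of $f$. This is true initially. The values on any subfamily of $\mathcal D$ differ by at most $R$, so each $Y_{uv}$ is within $\epsilon R$ of optimal in $\mathcal D_{uv}$.

Suppose $R>0$. By Lemma 5.1, the pair chosen in Step 2 has $f(Y_{uv})\ge f^*+2\epsilon R$, whereas $f(Y_{st})\le f^*+\epsilon R$. The algorithm therefore proceeds to Step 3. Every member of $\mathcal D_{uv}$ has value at least $f(Y_{uv})-\epsilon R>f^*$, so no minimizer is removed.

If $R=0$, the algorithm stops in Step 2. Then $f$ is constant on $\mathcal D$, and $\mathcal D$ is exactly the family of minimizers. ∎

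The unique minimal and maximal minimizers are obtained from the output by reachability.

## 6 Distorted values and ordinary comparisons

The freedom in (1.1) lets us apply Theorem 5.1 where true midpoint comparisons are unavailable.

Following Beurling and Ahlfors [1], call a strictly increasing map $\phi:\mathbf R\to\mathbf R$ *$Q$-quasisymmetric* if

$$\frac1Q\le\frac{\phi(x+w)-\phi(x)}{\phi(x)-\phi(x-w)}\le Q,\qquad\forall x\in\mathbf R,\ w>0.$$

For example, every map whose difference quotients lie in $[1,Q]$ has this property. The composition $\phi\circ f$ need not be submodular.

COROLLARY 6.1. *Fix $Q\ge1$. Let $f$ be submodular, and let $\phi$ be an unknown $Q$-quasisymmetric map. The conclusion of Theorem 5.1 holds given only midpoint comparisons for $\phi\circ f$.*

*Proof.* Ordinary comparisons for $f$ and $\phi\circ f$ agree. Choose an integer $m\ge1$ with $(Q/(Q+1))^m\le1/2$. Either half of an interval carries at most a fraction $Q/(Q+1)$ of the increase of $\phi$ on that interval. Hence an end portion of relative length $2^{-m}$ carries at most half of the increase.

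If $f(X)$ is at distance less than $2^{-m}(f(Z)-f(Y))$ from an endpoint of $[f(Y),f(Z)]$, the midpoint comparison for $\phi\circ f$ therefore selects that endpoint. This gives a $\rho$-oracle for $f$ with $\rho=1-2^{-m}$. ∎

COROLLARY 6.2. *Fix an integer $Q\ge1$. Let $f:2^V\to\mathbf Z$ be submodular, with $|f(U\cup\{v\})-f(U)|\le Q$ for all $U$ and $v$. The conclusion of Theorem 5.1 holds given only ordinary comparisons.*

*Proof.* To answer a query $(X,Y,Z)$, walk from $Y$ to $Z$ by changing one element at a time in a fixed order. By comparisons, sort the distinct values on this walk that lie in $[f(Y),f(Z)]$, together with $f(X)$. Consecutive values differ by at least one and at most $Q$.

Answer $Y$ if there are no more gaps below $f(X)$ than above it, and answer $Z$ otherwise. In the first case, $f(X)-f(Y)\le Q(f(Z)-f(X))$, and the second case is symmetric. This is a $\rho$-oracle with $\rho=Q/(Q+1)$. ∎

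In both corollaries, the degree of the running time depends on $Q$.
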